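# The Bernstein–von Mises theorem for multivariate Hawkes processes down to smoothness one third

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of linear functionals, such as the background rates and the entries of the interaction matrix, in linear multivariate Hawkes processes. The semiparametric Bernstein–von Mises (BvM) theorem of Duverger and Rousseau (2026) requires posterior contraction faster than $T^{-1/4}$, hence interaction functions of smoothness $\beta>1/2$. We prove a BvM theorem in total variation for random series priors without this requirement. For histogram priors, we show that the bias is cubic in the approximation error when $\beta<1/2$, and we obtain the BvM property for every $\beta>1/3$. Under a mild nondegeneracy condition, a single hierarchical prior covers this whole range, and the usual hierarchical prior covers $\beta>1/2$ without a polished tail condition. For a deterministic number of bins we give necessary and sufficient conditions, which show that $1/3$ is sharp for this class of priors.

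## 1. Introduction

### 1.1. Hawkes processes

A linear Hawkes process [10] with $K$ components is a point process $N=(N^k)_{k\in[K]}$, $[K]=\{1,\dots,K\}$, with intensities

$$
\lambda_t^k(f)=\nu_k+\sum_{l=1}^K\int_{[t-1,t)}h_{l,k}(t-u)\,dN^l_u,\qquad f=(\nu,\mathbf h). \tag{1.1}
$$

The memory is known and finite, and we take it as the unit of time. Often the quantities of interest are the background rates $\nu_k$ and the numbers $\rho_{l,k}=\int h_{l,k}$, which determine the graph of interactions.

Posterior contraction rates for $f$ were obtained in [6, 19]. Recent frequentist work covers estimating equations in parametric models [5] and branching ratios under long memory [12]. The closest work to ours is that of Duverger and Rousseau [7]. They found the efficiency bound for smooth functionals and proved what is, to our knowledge, the only semiparametric BvM theorem in this model.

Their main result [7, Theorem 3.2] has two limitations. First, the contraction rate $\varepsilon_T$ must satisfy $\sqrt T\varepsilon_T^{2(1-\delta)}\to0$ for some $\delta>0$. For $\beta$-Hölder interaction functions this means $\beta>1/2$, even if the functional is linear. Second, their bias term is shown to vanish only if the posterior selects a large enough dimension. To ensure this, they propose to fix the dimension in terms of $\beta$, or to assume a polished tail condition as in [18].

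### 1.2. Our contribution

Theorem 2.1 is a BvM theorem for random series priors in which the approximation error need not be $o(T^{-1/4})$. The relevant quantity is the expected score along the sieve, which can be much smaller. For histogram priors and the functionals $\nu_k$ and $\rho_{l,k}$, we deduce three results.

* With $j$ bins and $\beta<1/2$, the bias is $O(j^{-3\beta})$, whereas the usual product bound gives $j^{-2\beta}$. The BvM property follows for all $\beta>1/3$ (Theorem 2.2). Smoothness is measured in $L_2$, so all functions of bounded variation are covered.
* With a random number of bins, prior weights $e^{-j^{4/3}}$ work for all $\beta>1/3$ at once. The weights $e^{-cj\log j}$ of [7] work for all $\beta>1/2$ (Theorem 2.3). It suffices that one interaction function be Hölder continuous and nonconstant on some interval.
* With $J_T$ bins and $\beta<1/2$, the conditions $J_T\ll\sqrt T\ll J_T^{3\beta}$ are necessary and sufficient, in the sense of Theorem 2.4. They are compatible exactly when $\beta>1/3$.

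The cubic bias has two sources. One is that a function of a histogram is again a histogram, a fact already useful in density estimation [3]. The other is that the Palm expectations entering the information operator are twice as smooth as the interaction functions, up to order one (Lemma 3.2). Studying this operator by Palm calculus is an idea of [7], where the Palm expectations are shown to be as smooth as the interaction functions.

Translating the parameter along an approximate least favourable direction is the method of [2, 3, 16]. The papers [3, 16] also show that adaptive priors can destroy the BvM property. Rosa [17] recently developed a differential version of the method, which identifies the bias due to the prior in white noise and histogram density models. Our localization by concavity follows the literature on exponential families of growing dimension [8, 15].

Section 2 contains the main results, and Section 3 the regularity results behind them. Section 4 discusses their scope. The proofs are in Sections 5 to 7.

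### 1.3. Setup and notations

We observe on $[-1,T]$ the stationary process with parameter $f^0=(\nu^0,\mathbf h^0)$ and law $\mathbb P_0$. Throughout, $\nu^0_k>0$, the $h^0_{l,k}$ are bounded and nonnegative, and $\rho^0$ has spectral radius less than one. Then $N$ is a Poisson cluster process [11], and the number of its points in a bounded interval has an exponential moment [13].

Let $\mathbb H=\mathbb R^K\times L_2([0,1])^{K^2}$, with its usual norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Distances and orthogonality refer to $\|\cdot\|_2$. Formula (1.1) defines $\lambda^k_t(v)$ linearly for every $v=((v_k),(v_{l,k}))\in\mathbb H$, and we write $\lambda^k=\lambda^k_0$. As in [7], the prior may charge functions with negative values, so the log-likelihood is

$$
L_T(f)=\sum_k\int_0^T\log\big(\lambda^k_t(f)_+\big)\,dN^k_t-\sum_k\int_0^T\lambda^k_t(f)_+\,dt .
$$

It is concave, with values in $[-\infty,\infty)$. Set

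$$
\langle u,v\rangle_L=\sum_k\mathbb E_0\frac{\lambda^k(u)\lambda^k(v)}{\lambda^k(f^0)},\qquad
W_T(v)=\frac1{\sqrt T}\sum_k\int_0^T\frac{\lambda^k_t(v)}{\lambda^k_t(f^0)}\big(dN^k_t-\lambda^k_t(f^0)dt\big).
$$

Fix a functional $\psi(f)=\langle a,f\rangle_2$ with $a\ne0$. Its least favourable direction $g\in\mathbb H$ is defined by $\langle g,\cdot\rangle_L=\psi$. Put

$$
\sigma^2=\psi(g),\qquad \hat\psi_T=\psi(f^0)+W_T(g)/\sqrt T .
$$

By [7, Section 2], the norms $\|\cdot\|_L$ and $\|\cdot\|_2$ are equivalent, $W_T(g)$ converges in law to $\mathcal N(0,\sigma^2)$, and $\sigma^2$ is the efficiency bound. The *BvM property* is

$$
d_{BL}\Big(\mathcal L^\Pi\big(\sqrt T(\psi(f)-\hat\psi_T)\mid N\big),\,\mathcal N(0,\sigma^2)\Big)\xrightarrow{\ \mathbb P_0\ }0,
$$

where $\mathcal L^\Pi(\cdot\mid N)$ is the posterior law and $d_{BL}$ the bounded Lipschitz distance. It makes equal-tailed credible intervals asymptotically exact confidence intervals. We say that it holds *in total variation* if $d_{BL}$ can be replaced by $d_{TV}$.

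For $0<\beta<1$, let $\mathcal B^\beta$ be the set of bounded functions $h$ on $[0,1]$ with

$$
\|h(\cdot+t)-h\|_{L_2([0,1-t])}=O(t^\beta).
$$

It contains the Hölder space $C^\beta$, and $\mathcal B^{1/2}$ contains the functions of bounded variation. For $v\in\mathbb H$, we write $v\in\mathcal B^\beta$ if all the $v_{l,k}$ belong to $\mathcal B^\beta$.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend neither on $T$ nor on the dimension $j$ of the sieve.

## 2. Main results for Bayesian inference

### 2.1. Prior model

For $j\ge1$, let $\mathcal H_j$ be a $j$-dimensional space of functions, and let $V_j=\mathbb R^K\times\mathcal H_j^{K^2}$. We assume that

$$
\|v\|_\infty\lesssim\sqrt j\,\|v\|_2,\qquad v\in V_j. \tag{2.1}
$$

Histograms, splines, wavelets and trigonometric polynomials have this property. The prior $\Pi$ on $(J,f)$ is proportional to $\Pi_J(j)\,\pi_j(f)\,df$, where $\Pi_J$ is a probability on the integers and $\pi_j$ is a Lebesgue density on $V_j$ of mass at most one.

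Choose approximations $\bar f_j=(\bar\nu_j,\bar{\mathbf h}_j)\in V_j$ of $f^0$ such that $\|\bar f_j\|_\infty\le C$ and, componentwise, $\bar\nu_j\ge c$ and $\bar{\mathbf h}_j\ge0$. Write

$$
\delta_j=f^0-\bar f_j,\qquad \bar\lambda^k_t=\lambda^k_t(\bar f_j).
$$

Let $\ell_T=1$ if the $\bar{\mathbf h}_j$ are uniformly bounded away from zero, and $\ell_T=\log T$ otherwise.

**Assumption (P).** For some $c_0>0$ and all $f,f'\in V_j$ within sup-norm distance $c_0$ of $\bar f_j$,

$$
\pi_j(f)\ge e^{-Cj}\sup\pi_j>0,\qquad |\log\pi_j(f)-\log\pi_j(f')|\le Cj\|f-f'\|_\infty .
$$

### 2.2. The BvM property

Define the bilinear forms

$$
b_j(u,v)=\sum_k\mathbb E_0\frac{\lambda^k(u)\lambda^k(v)}{\bar\lambda^k},\qquad
H_j(u,v)=\sum_k\mathbb E_0\frac{\lambda^k(u)\lambda^k(v)\lambda^k(f^0)}{(\bar\lambda^k)^2}.
$$

Per unit time, $b_j(\delta_j,\cdot)$ is the expected score at $\bar f_j$, and $-H_j$ is the expected Hessian. By Lemma 7.1, there is a unique $g_j\in V_j$ with $H_j(g_j,\cdot)=\psi$ on $V_j$. Set

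$$
d_j=\sup_{v\in V_j,\ \|v\|_2\le1}b_j(\delta_j,v),\qquad B_j=b_j(\delta_j,g_j)-\psi(\delta_j).
$$

For a finite set of integers $\mathcal J_T$, let

$$
\theta_T=\max_{j\in\mathcal J_T}\Big\{\frac{\ell_T\,j}{\sqrt T}+\ell_T\sqrt j\,d_j+\|\delta_j\|_2+\operatorname{dist}(g,V_j)\Big\}.
$$

**Theorem 2.1.** *Assume that (P) and $\|g_j\|_\infty\le C$ hold for $j\in\mathcal J_T$, and that $|\mathcal J_T|^\epsilon\theta_T\to0$ for some $\epsilon>0$. With probability tending to one, $L_T$ has a unique maximizer $\hat f_j$ on $V_j$ for every $j\in\mathcal J_T$, and, uniformly in these $j$,*

$$
|\psi(\hat f_j)-\hat\psi_T-B_j|\le C\ell_Td_j^2+o(T^{-1/2}). \tag{2.2}
$$

*Moreover,*

$$
\max_{j\in\mathcal J_T}d_{TV}\Big(\mathcal L^\Pi\big(\sqrt T(\psi(f)-\psi(\hat f_j))\mid N,J=j\big),\,\mathcal N(0,\sigma^2)\Big)\xrightarrow{\ \mathbb P_0\ }0. \tag{2.3}
$$

Suppose that the posterior of $J$ concentrates on $\mathcal J_T$ and that $\ell_T\max_{j\in\mathcal J_T}d_j^2=o(T^{-1/2})$. Then the posterior law of $\sqrt T(\psi(f)-\hat\psi_T-B_J)$ tends to $\mathcal N(0,\sigma^2)$, which is the form of the conclusion of [7, Theorem 3.2].

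One always has $d_j\lesssim\|\delta_j\|_2$. In the regime of [7], where $j\lesssim T\varepsilon_T^2$ and $\|\delta_j\|_2\lesssim\varepsilon_T$, their rate condition therefore implies all our conditions on $j$, $d_j$ and $\delta_j$. For a deterministic dimension, we ask for no rate at all on $\|\delta_j\|_2$.

### 2.3. Application on histogram priors

From now on in this section, $\mathcal H_j$ is the space of histograms with $j$ equal bins, $P_j$ is the orthogonal projection on $V_j$ (or on $\mathcal H_j$), and $\bar f_j=P_jf^0$.

Given $j$, draw the $\nu_k$ from a density $\pi_\nu$ and the $K^2j$ heights from a density $\pi_h$, all independently. Let $\pi_j$ be the resulting density multiplied by the indicator of a set $\mathcal F$. We call the prior *admissible* if $\pi_\nu,\pi_h,\mathcal F$ do not depend on $j$ or $T$ and satisfy the following conditions.

* The density $\pi_\nu$ is bounded, and it is positive and $C^1$ near each $\nu^0_k$.
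* The density $\pi_h$ is bounded, and it is positive and $C^1$ on a neighbourhood of $[\inf\mathbf h^0,\sup\mathbf h^0]$.
* The set $\mathcal F$ contains a sup-norm ball of fixed radius around each $\bar f_j$.

One may take for $\mathcal F$ the whole space, or the set $\mathcal F_R^e$ of [7]. Admissible priors satisfy (P). Vanishing interaction functions are allowed.

**Theorem 2.2.** *Let $f^0\in\mathcal B^\beta$, $a\in\mathcal B^\alpha$ and $s=\min(\alpha,2\beta)$. Consider an admissible prior with $J=J_T$ deterministic. If*

$$
\ell_TJ_T=o(\sqrt T)\qquad\text{and}\qquad\sqrt T=o(J_T^{\beta+s}),
$$

*then the BvM property holds in total variation.*

For $\nu_k$ and $\rho_{l,k}$, any $\alpha<1$ is allowed. Thus $J_T=\lceil\sqrt T/\log^2T\rceil$ gives the BvM property for all $\beta>1/3$.

For a random number of bins, we assume that for some $\beta_*<\infty$,

$$
\|f^0-P_jf^0\|_2\ge c\,j^{-\beta_*}\qquad\text{for all }j\ge1. \tag{2.4}
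$$

The exponent $\beta_*$ is arbitrary and unrelated to $\beta$. Condition (2.4) holds whenever one $h^0_{l,k}$ is nonconstant and Hölder continuous, of any order, on some interval (Lemma 7.3).

**Theorem 2.3.** *Let $f^0\in\mathcal B^\beta$ satisfy (2.4), and let $a\in\mathcal B^\alpha$. Consider an admissible prior with $-\log\Pi_J(j)=j^{\kappa+o(1)}$ as $j\to\infty$, where $\kappa\ge1$ and*

$$
2-2\beta<\kappa<2\min(\alpha,2\beta). \tag{2.5}
$$

*Then the BvM property holds in total variation. Moreover, for every $\epsilon>0$, the posterior contracts in $\|\cdot\|_2$ at the rate $T^{-\beta/(\kappa+2\beta)+\epsilon}$.*

**Corollary 2.1.** *Let $f^0\in\mathcal B^\beta$ satisfy (2.4), and let the prior be admissible.*

*(i) If $\Pi_J(j)\propto e^{-j^{4/3}}$ and $\beta>1/3$, the BvM property holds in total variation for all $a\in\mathcal B^\alpha$ with $\alpha>2/3$. This includes all $\nu_k$ and $\rho_{l,k}$.*

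*(ii) If $\Pi_J(j)\asymp e^{-cj\log j}$ and $\beta>1/2$, the BvM property holds for every functional with an expansion*

$$
\psi(f)=\psi(f^0)+\langle a,f-f^0\rangle_2+O(\|f-f^0\|_2^2),\qquad a\in\mathcal B^\alpha,\quad\alpha>1/2 .
$$

In (ii), $g$ and $\sigma^2$ are those of the linear part, and the remainder is negligible because the contraction rate is $o(T^{-1/4})$. For every nonconstant Hölder $\mathbf h^0$, this removes the condition on the selected number of bins from [7, Corollary 3.3].

The last theorem shows that neither condition of Theorem 2.2 can be relaxed.

**Theorem 2.4.** *Let $K=1$, $\psi(f)=\int h$ and $0<\beta<1/2$, and let $J=J_T\to\infty$ be deterministic. The BvM property holds for every $f^0$ with $h^0\in C^\beta$ positive, and every admissible prior, if and only if*

$$
J_T=o(\sqrt T)\qquad\text{and}\qquad\sqrt T=o(J_T^{3\beta}).
$$

*More precisely:*

*(i) If $\limsup J_T/\sqrt T>0$, then for given $f^0,\pi_\nu,\mathcal F$, the BvM property holds for at most one of the choices $\pi_h=\mathcal N(\mu,1)$, $\mu\in\mathbb R$.*

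*(ii) If $J_T=o(\sqrt T)$ and $\limsup\sqrt TJ_T^{-3\beta}>0$, there is an $f^0$, with $h^0\in C^\beta$ positive, at which it fails for every admissible prior.*

## 3. Regularity of the Palm measures and of the least favourable direction

A configuration $\omega$ is a locally finite set of marked points $x=(l,u)\in[K]\times\mathbb R$. We write $x+t=(l,u+t)$, $S_t\omega=\{x+t:x\in\omega\}$ and $\omega(w)=\sum_{x\in\omega}w(x)$. The measure $dx$ is the product of counting and Lebesgue measures. Let

$$
E=[K]\times[-1,0),\qquad\mathbb X_0=[K]\times[-1,1],\qquad\mathbb X=[K]\times(-3,3],
$$

and let $n=n(\omega)$ be one plus the number of points with times in $(-4,3]$.

For $v\in\mathbb H$, put $v^k(l,u)=v_{l,k}(-u)$ on $E$ and $v^k=0$ elsewhere, so that $\lambda^k(v)=v_k+\omega(v^k)$. With $\Delta_tw=w(\cdot+t)-w$, define

$$
\|\Delta_tv\|_2^2=\sum_k\int_{[K]\times\mathbb R}(\Delta_tv^k)^2dx,\qquad
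[v]_\gamma=\|v\|_\infty+\sup_{0<t\le1}t^{-\gamma}\|\Delta_tv\|_2 .
$$

If $v\in\mathcal B^\beta$, then $[v]_{\beta'}<\infty$, where $\beta'=\min(\beta,1/2)$.

Let $\mathbb Q$ be the law of the configuration that equals $N$ up to time $-3$ and is an independent unit-rate Poisson process on $\mathbb X$. By [4, Proposition 7.3.III], the law of $N$ up to time $3$ has $\mathbb Q$-density

$$
q(\omega)=\prod_{(k,u)\in\omega\cap\mathbb X}\lambda^k_u(f^0)\,\exp\Big(-\sum_k\int_{-3}^3(\lambda^k_u(f^0)-1)\,du\Big).
$$

For $x\in\mathbb X_0$, define $\Lambda_x\Phi=\mathbb E_{\mathbb Q}[q(\omega\cup x)\Phi(\omega)]$. The Mecke formula for the Poisson process gives

$$
\mathbb E_0\sum_{x\in N\cap\mathbb X_0}F(x,N\setminus x)=\int_{\mathbb X_0}\Lambda_xF(x,\cdot)\,dx. \tag{3.1}
$$

Thus $\Lambda_x$ is an explicit version of the reduced Palm distribution, multiplied by the mean intensity.

**Lemma 3.1.** *Let $x,x+t\in\mathbb X_0$, $0\le t\le1$ and $p\ge0$.*

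*(i) We have $\Lambda_x(n=1)\ge c$, $\Lambda_x(n^p)\le C_p$, and $\Lambda_x(n^p\omega(w)^2)\le C_p\|w\|_2^2$ for $w\in L_2(\mathbb X)$. The same bounds hold for $\mathbb E_0$ and $\mathbb E_{\mathbb Q}$.*

*(ii) For any $\Psi$ that is square integrable under $\Lambda_x$ and $\Lambda_{x+t}$,*

$$
|(\Lambda_{x+t}-\Lambda_x)\Psi|\lesssim\|\Delta_tf^0\|_2\,\big((\Lambda_{x+t}+\Lambda_x)\Psi^2\big)^{1/2}.
$$

*(iii) If $\Phi$ depends only on $\omega\cap E$ and $|\Phi|\lesssim n^p$, then $\Lambda_{x+t}\Phi=\Lambda_x(\Phi\circ S_t)$.*

By (iii), the second differences of $G(x)=\Lambda_x\Phi$ factorize:

$$
\Delta_t^2G(x)=(\Lambda_{x+t}-\Lambda_x)(\Phi\circ S_t-\Phi). \tag{3.2}
$$

As in a convolution, the smoothness of the process and that of $\Phi$ therefore add up.

**Lemma 3.2.** *Let $f^0\in\mathcal B^\beta$. Suppose that $\Phi$ depends only on $\omega\cap E$, that $|\Phi|\le Mn^p$, and that for $0<t\le1$,*

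$$
|\Phi\circ S_t-\Phi|\le n^p\,\omega(w_t)\quad\text{for some }w_t\in L_2(\mathbb X)\text{ with }\|w_t\|_2\le Mt^\gamma .
$$

*If $s\le\beta'+\gamma$ and $s<1$, then $|\Lambda_{x+t}\Phi-\Lambda_x\Phi|\lesssim Mt^s$ for $x\in E$ and $0<t\le1$.*

The next two propositions concern histograms, with $\bar f_j=P_jf^0$.

**Proposition 3.1.** *Let $f^0\in\mathcal B^\beta$, $a\in\mathcal B^\alpha$, $\gamma=\min(\alpha,\beta')$ and $0<s\le\min(\alpha,2\beta)$.*

*(i) We have $[g_j]_\gamma\lesssim1$, $\|\delta_j\|_2\lesssim j^{-\beta}$ and $\operatorname{dist}(g,V_j)\lesssim j^{-\gamma}$.*

*(ii) If $m$ is a multiple of $j$, $u\perp V_m$ and $v\in V_j$, then*

$$
|b_j(u,v)|\lesssim\min\big(m^{-\beta'},\sqrt j\,m^{-s}\big)\|u\|_2\|v\|_2,\qquad
|b_j(u,g_j)|+|\psi(u)|\lesssim m^{-s}\|u\|_2 .
$$

*In particular, $d_j\lesssim j^{-\beta-\beta'}$ and $|B_j|\lesssim j^{-\beta-s}$.*

**Proposition 3.2.** *Let $K=1$, $\psi(f)=\int h$ and $1/3\le\beta<1/2$. For every infinite set of positive integers, there is an $f^0$, with $h^0\in C^\beta$ positive, such that $B_j\le-c\,j^{-3\beta}$ for infinitely many $j$ in that set.*

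## 4. Discussion

The threshold $1/3$ comes from two separate biases. The prior can shift the functional by an amount of order $J/T$, and the approximation can shift it by an amount of order $J^{-3\beta}$. Theorem 2.4 is a statement about histogram priors with independent heights. It is not an information bound, and other priors, or corrections such as those of [17], may go further.

Our proofs use the concavity of the likelihood in the coefficients. They do not cover the nonlinear transformations of a series allowed in [7], except for histograms, where a transformation only changes $\pi_h$. For $\beta\le1/2$ we treat only linear functionals. The conjecture of [7] on second-order Palm distributions is neither used nor settled here.

## 5. Proofs of Section 2

### 5.1. Proof of Theorem 2.1

Write $\theta=\theta_T$ and $\ell=\ell_T$. Fix any $\iota\in(0,1/10]$ and put

$$
R=\theta^{-\iota},\qquad\varrho_j=R\sqrt{j/T},\qquad r_j=d_j+\varrho_j .
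$$

Then $R\to\infty$ and $R^2\theta\to0$. Since $\theta\ge T^{-1/2}$, we also have $R\le T^{\iota/2}$. By Lemma 7.1, $\|g_j-g\|_2\lesssim\theta$ on $\mathcal J_T$. In particular $g$ is bounded, being an $L_2$ limit of uniformly bounded functions.

*Step 1: stochastic bounds.* Let $z^k_t(v)=\lambda^k_t(v)/\bar\lambda^k_t$ and $\mathbb P_T[\phi]=T^{-1}\sum_k\int_0^T\phi^k_t\,dN^k_t$. On $V_j$, define

$$
U_j(v)=\mathbb P_T[z(v)]-\frac1T\sum_k\int_0^T\lambda^k_t(v)\,dt,\qquad
\hat H_j(u,v)=\mathbb P_T[z(u)z(v)].
$$

Their means are $b_j(\delta_j,v)$ and $H_j(u,v)$. We claim that, on an event $\Omega_T$ of probability tending to one, the following bounds hold for all $j\in\mathcal J_T$. The norms in (5.1) are operator norms on $V_j$.

$$
\|U_j-b_j(\delta_j,\cdot)\|+\|(\hat H_j-H_j)(g_j,\cdot)\|\le\varrho_j,\qquad
\|\hat H_j-H_j\|\le Rj/\sqrt T, \tag{5.1}
$$

$$
\big|\sqrt T\big(U_j(g_j)-b_j(\delta_j,g_j)\big)-W_T(g)\big|\le R\theta^{1/8}, \tag{5.2}
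$$

$$
|z^k_t(v)|\le C\ell\|v\|_\infty\qquad\text{for all }k,\ t\in[0,T]\text{ and bounded }v. \tag{5.3}
$$

Bound (5.3) is immediate if $\ell=1$. Otherwise it holds because, by the exponential moment, $\sup_{t\le T}N([t-1,t))\le C\log T$ with probability tending to one.

By (2.1), the linear form $\lambda^k_t$ on $V_j$ has norm at most $C\sqrt j\,(1+N([t-1,t)))$. Apply Lemma 7.2 with $M\asymp\sqrt j$ to $U_j$ and $\hat H_j(g_j,\cdot)$, and with $M\asymp j$ to $\hat H_j$ in Hilbert–Schmidt norm. For (5.2), apply it to

$$
\phi^k=\frac{\lambda^k(g_j-g)}{\lambda^k(f^0)}+\frac{\lambda^k(g_j)\lambda^k(\delta_j)}{\bar\lambda^k\lambda^k(f^0)},\qquad
\phi^0=\sum_k\lambda^k(g-g_j).
$$

Here $M\asymp1$, and $\mu\lesssim\theta$ by Lemma 3.1(i). Since $T^{-1/4}\le\theta^{1/8}$, each left side in (5.1) and (5.2) has $L_p$ norm at most $C_p/R$ times the right side. A union bound gives a failure probability $O(|\mathcal J_T|\theta^{\iota p})$, which tends to zero for large $p$. This proves the claim. From now on we work on $\Omega_T$, with $T$ large.

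*Step 2: the maximizer.* Let $L(v)=T^{-1}\{L_T(\bar f_j+v)-L_T(\bar f_j)\}$ for $v\in V_j$. Set $r_j^*=c_1/(\ell\sqrt j)$, with $c_1$ so small that $\|v\|_2\le r_j^*$ implies $|z^k_t(v)|\le1/2$ and $\|v\|_\infty\le c_0$. Note that $r_j/r_j^*\lesssim R\theta\to0$.

On the ball $\|v\|_2\le r_j^*$ all intensities are positive, $DL(0)=U_j$, and

$$
-D^2L(v)[u,u']=\mathbb P_T\Big[\frac{z(u)z(u')}{(1+z(v))^2}\Big].
$$

By (5.1) and Lemma 7.1, on this ball,

$$
-D^2L(v)[u,u]\asymp\hat H_j(u,u)\asymp\|u\|_2^2. \tag{5.4}
$$

By (5.3) and the Cauchy–Schwarz inequality, we also have

$$
|D^2L(v)[g_j,u]+\psi(u)|\le\varrho_j\|u\|_2+C\,\mathbb P_T|z(g_j)z(u)z(v)|\lesssim(\varrho_j+\ell\|v\|_2)\|u\|_2. \tag{5.5}
$$

Since $\|U_j\|\le r_j$, (5.4) gives $L(v)\le r_j\|v\|_2-c\|v\|_2^2$ on the ball. By concavity and (5.4), $L$ has a unique global maximizer $\hat v=\hat f_j-\bar f_j$, and

$$
\|\hat f_j-\bar f_j\|_2\lesssim r_j. \tag{5.6}
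$$

Integrating (5.5) from $0$ to $\hat v$ gives $0=U_j(g_j)-\psi(\hat v)+O(\ell r_j^2)$. We have $\ell\varrho_j^2\le R^2\theta/\sqrt T$ and $R\theta^{1/8}\to0$. Together with (5.2), this proves (2.2).

*Step 3: localization.* By (5.4) and concavity, $L(\hat v+u)-L(\hat v)\le-c\varrho_j\|u\|_2$ when $\|u\|_2\ge\varrho_j$. The same difference is at least $-Cj/T$ when $\|u\|_2\le\sqrt{j/T}$. Let $\mathsf d=\dim V_j\asymp j$. Assumption (P) and polar coordinates give

$$
\Pi\big(\|f-\hat f_j\|_2>\varrho_j\mid N,J=j\big)\le e^{Cj}\,\mathsf d\,R^{\mathsf d}\int_1^\infty y^{\mathsf d-1}e^{-cR^2jy}dy\le e^{-c'R^2j}. \tag{5.7}
$$

*Step 4: the marginal law.* Let $\sigma_j^2=\psi(g_j)$, which tends to $\sigma^2$ uniformly on $\mathcal J_T$. Use the linear coordinates

$$
f=\hat f_j+w+\frac{y\,g_j}{\sigma_j^2\sqrt T},\qquad w\in V_j\cap\ker\psi,\qquad y=\sqrt T\,\psi(f-\hat f_j).
$$

For large $C$, the cylinder $\{\|w\|_2\le C\varrho_j,\ |y|\le CR\sqrt j\}$ contains the ball $\|f-\hat f_j\|_2\le\varrho_j$. On the cylinder, $\|f-\hat f_j\|_2\lesssim\varrho_j$. Integrating (5.5) from $\hat v$ shows that, there,

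$$
\partial_yL_T(f)=-y/\sigma_j^2+O(\sqrt T\,\ell r_j\varrho_j)=-y/\sigma_j^2+O(R^2\theta).
$$

By (P), $\log\pi_j$ is Lipschitz in $y$ with constant $O(j/\sqrt T)=O(\theta)$.

Under the posterior restricted to the cylinder, the conditional density of $y$ given $w$ is therefore proportional to

$$
\exp\big\{-y^2/(2\sigma_j^2)+O(R^2\theta|y|)\big\}\,\mathbf 1\{|y|\le CR\sqrt j\}.
$$

By dominated convergence, this law tends to $\mathcal N(0,\sigma^2)$ in total variation, uniformly in $w$ and $j$. Integrating over $w$ and using (5.7) proves (2.3). ∎

### 5.2. Proof of Theorem 2.2

The two conditions force $\beta+s>1$, hence $\beta>1/3$, and $J_T\ge T^{1/4}$ for large $T$. By Proposition 3.1, with $j=J_T$,

$$
\ell_T\sqrt j\,d_j\lesssim\ell_Tj^{1/2-\beta-\beta'}\to0,\qquad
|B_j|+\ell_Td_j^2\lesssim(1+\ell_Tj^{-\beta})\,j^{-\beta-s}=o(T^{-1/2}).
$$

The same proposition gives the other assumptions of Theorem 2.1 for $\mathcal J_T=\{J_T\}$. We conclude by (2.2) and (2.3). ∎

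### 5.3. Proof of Theorem 2.3

Condition (2.5) implies $\beta>1/3$ and $\tau:=1/(\kappa+2\beta)\in(1/4,1/2)$. Choose $s$, $\kappa'$ and $\tau'$ with

$$
\kappa<\kappa'<2s<2\min(\alpha,2\beta),\qquad\tau<\tau'<1/2 .
$$

Let $\tau_0=\min\{1/4,\beta/(5\beta_*)\}$, and let $\mathcal J_T$ be the set of integers in $[T^{\tau_0},2T^{\tau'}]$.

By Proposition 3.1, $\theta_T\lesssim T^{-c}$, so Theorem 2.1 and its proof apply. Take $\iota$ so small that

$$
\varrho_j^2\le j^{\kappa'}/T,\qquad j\in\mathcal J_T. \tag{5.8}
$$

Let $Z_j=\int e^{L_T}\pi_j$. For every $j$, $\log Z_j\le\sup_{V_j}L_T$. Integrating over the sup-norm ball of radius $T^{-1/2}$ around $\hat f_j$, and using (5.4), we get

$$
\log Z_j\ge L_T(\hat f_j)-Cj\log T,\qquad j\in\mathcal J_T. \tag{5.9}
$$

*Step 1: large dimensions.* The inequality $\log x\ge1-1/x$ gives

$$
L_T(\bar f_j)-L_T(f^0)\ge-\sqrt T\,W_T(\delta_j)-\sum_k\int_0^T\frac{\lambda^k_t(\delta_j)^2}{\bar\lambda^k_t\,\lambda^k_t(f^0)}\,dN^k_t .
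$$

The right side is $O_{\mathbb P_0}(\sqrt T\|\delta_j\|_2+T\|\delta_j\|_2^2)$, which is $O_{\mathbb P_0}(T^{\kappa\tau})$ for $j=\lceil T^\tau\rceil$. For this $j$, (5.9) shows that with probability tending to one,

$$
\Pi_J(j)Z_je^{-L_T(f^0)}\ge\exp(-T^{\kappa\tau+o(1)}).
$$

On the other hand, $\mathbb E_0[Z_je^{-L_T(f^0)}]\le1$ for all $j$, and $\Pi_J(J>T^{\tau'})\le\exp(-T^{\kappa\tau'+o(1)})$. By Markov's inequality, $\Pi(J>T^{\tau'}\mid N)\to0$ in probability.

*Step 2: plausible dimensions.* Call $j\le T^{\tau'}$ *plausible* if

$$
L_T(\hat f_m)-\sup_{V_j}L_T\le m^{\kappa'}/\ell^2\qquad\text{for all }m\in\mathcal J_T. \tag{5.10}
$$

If (5.10) fails at some $m$, then by (5.9),

$$
\Pi(J=j\mid N)\le\exp\big(-m^{\kappa'}/\ell^2+Cm\log T+m^{\kappa+o(1)}\big)\le1/T .
$$

So the posterior concentrates on plausible dimensions.

These dimensions belong to $\mathcal J_T$. Indeed, suppose that $j<T^{\tau_0}$ is plausible. Pick a multiple $m\in[T^{1/4},2T^{1/4}]$ of $j$, and let $y=\operatorname{dist}(\hat f_m,V_j)$. Since $V_j\subset V_m$, (5.4), concavity and (5.10) give

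$$
T\min(y,r_m^*/2)^2\lesssim m^{\kappa'}\lesssim\sqrt T .
$$

As $r_m^*\asymp T^{-1/8}/\ell$, it follows that $y\lesssim T^{-1/4}$. By (5.6) and (5.8),

$$
\|\delta_j\|_2\le y+\|\hat f_m-f^0\|_2\lesssim T^{-\beta/4}.
$$

But (2.4) gives $\|\delta_j\|_2\gtrsim T^{-\beta/5}$, a contradiction for large $T$.

*Step 3: the bias.* Fix a plausible $j$. Let $j_i=2^ij$ and

$$
u_i=\bar f_{j_{i+1}}-\bar f_{j_i},\qquad\Sigma=\sum_{i\ge0}j_i^{-s}\|u_i\|_2<\infty .
$$

Then $u_i\perp V_{j_i}$ and $\delta_{j_i}=\sum_{i'\ge i}u_{i'}$. Proposition 3.1(ii) yields

$$
|B_j|\lesssim\Sigma,\qquad d_{j_i}\lesssim\sqrt{j_i}\,\Sigma. \tag{5.11}
$$

Suppose that $j_i\le T^{\tau'}$, so that $j_i$ and $j_{i+1}$ are in $\mathcal J_T$. On the segment from $\hat f_{j_i}$ to $\hat f_{j_{i+1}}$, the parameters are uniformly bounded and the intensities are positive. By (5.3), these intensities are at most $C\ell\lambda^k_t(\bar f_{j_{i+1}})$. Hence $-D^2L_T\ge cT\ell^{-2}\hat H_{j_{i+1}}$ on the segment. A Taylor expansion at $\hat f_{j_{i+1}}$ gives

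$$
T\ell^{-2}\|\hat f_{j_{i+1}}-\hat f_{j_i}\|_2^2\lesssim L_T(\hat f_{j_{i+1}})-L_T(\hat f_{j_i})\le j_{i+1}^{\kappa'}/\ell^2,
$$

where the last step uses (5.10) and $V_j\subset V_{j_i}$. Combining this with (5.6), (5.8) and (5.11), we obtain

$$
\|u_i\|_2=\operatorname{dist}(\bar f_{j_{i+1}},V_{j_i})\le\|\bar f_{j_{i+1}}-\hat f_{j_i}\|_2\lesssim j_i^{\kappa'/2}T^{-1/2}+\sqrt{j_i}\,\Sigma .
$$

When $j_i>T^{\tau'}$, we use $\|u_i\|_2\lesssim j_i^{-\beta}$ instead. Summing the geometric series gives

$$
\Sigma\lesssim j^{\kappa'/2-s}T^{-1/2}+j^{1/2-s}\,\Sigma+T^{-\tau(\beta+s)}.
$$

Here $j\ge T^{\tau_0}$, $s>\kappa'/2>1/2$ and $\tau(\beta+s)>1/2$. Therefore $\Sigma=o(T^{-1/2})$, uniformly over plausible $j$.

By (5.11), $B_j=o(T^{-1/2})$ and $\ell d_j^2\lesssim\ell j/T=o(T^{-1/2})$. Averaging (2.2) and (2.3) over the posterior of $J$ proves the BvM property in total variation.

Finally, for plausible $j$, summing the $\|u_i\|_2$ gives $\|\delta_j\|_2\lesssim T^{\tau's}\Sigma+T^{-\tau\beta}$, while $r_j\lesssim T^{\tau's-1/2}$. By (5.6) and (5.7), the posterior contracts at the rate $T^{\tau's-1/2}+T^{-\tau\beta}$. The first exponent tends to $-\tau\beta$ as $s\downarrow\kappa/2$ and $\tau'\downarrow\tau$. ∎

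### 5.4. Proof of Theorem 2.4

Sufficiency is Theorem 2.2 with $\ell_T=1$ and $\alpha=2\beta$. Necessity follows from (i) and (ii).

(i) Let $\mu'>\mu$, and let $P$ and $P'$ be the corresponding posterior laws of $y=\sqrt T(\psi(f)-\hat\psi_T)$. The sum of the heights is $J_T\psi(f)$. Hence $dP'/dP\propto e^{t_Ty}$, with $t_T=(\mu'-\mu)J_T/\sqrt T$, and

$$
\frac{P'(y>1)}{P'(y<-1)}\ge e^{2t_T}\,\frac{P(y>1)}{P(y<-1)}.
$$

If both priors have the BvM property, both ratios tend to one in probability. This forces $t_T\to0$.

(ii) If $\beta<1/3$, we may replace $\beta$ by $1/3$, because $C^{1/3}\subset C^\beta$ and $\sqrt T/J_T\to\infty$. Take $T_i\to\infty$ along which $\sqrt TJ_T^{-3\beta}\ge c$, and apply Proposition 3.2 to the set $\{J_{T_i}\}$.

For the resulting $f^0$ we have $\ell_T=1$ and $d_j\lesssim j^{-2\beta}$, so Theorem 2.1 applies with $\mathcal J_T=\{J_T\}$. The posterior law of $y$ is thus asymptotically Gaussian, with variance $\sigma^2$ and mean

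$$
\sqrt T\big(B_{J_T}+O(J_T^{-4\beta})\big)+o(1).
$$

Along a subsequence, this mean stays below a negative constant. ∎

## 6. Proofs of Section 3

### 6.1. Proof of Lemma 3.1

We begin with (ii). Extend the $h^0_{l,k}$ by zero outside $(0,1]$. For $x=(l,u)$, and with intensities computed from $\omega$ and $f^0$,

$$
\log\frac{q(\omega\cup x)}{q(\omega)}=\log\lambda^l_u+\sum_{(k,u')\in\omega\cap\mathbb X}\log\frac{\lambda^k_{u'}+h^0_{l,k}(u'-u)}{\lambda^k_{u'}}-\sum_k\rho^0_{l,k}. \tag{6.1}
$$

Write $q_x=q(\omega\cup x)$. The logarithm is Lipschitz on $[\min_k\nu^0_k,\infty)$, so $|\log q_{x+t}-\log q_x|\lesssim\omega(w_{x,t})$, where

$$
w_{x,t}(k,u')=|\Delta_th^0_{k,l}(u-u')|+|\Delta_th^0_{l,k}(u'-u-t)|.
$$

This function is supported in $\mathbb X$, and $\|w_{x,t}\|_2\lesssim\|\Delta_tf^0\|_2$. Consequently,

$$
|q_{x+t}-q_x|\lesssim(q_{x+t}+q_x)\,\omega(w_{x,t}),
$$

and (ii) will follow from (i) by the Cauchy–Schwarz inequality. Since translations are continuous in $L_2$, the bound on the logarithms also shows that $x\mapsto q_x$ is continuous in $\mathbb Q$-probability.

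(i) Let $n_t=1+N((-4,t])$. On $[-3,3]$, the total intensity is at most $Cn_{t-}$. Hence $e^{-C_pt}n_t^p$ is a supermartingale for a large enough $C_p$. Apply optional stopping at each jump time, and then the compensation formula. For every predictable $X\ge0$, this gives

$$
\mathbb E_0\Big[n^p\sum_{x\in N\cap\mathbb X}X(x)\Big]\lesssim\mathbb E_0\sum_{(l,u)\in N\cap\mathbb X}X(l,u)\,n_{u-}^p\lesssim\int_{\mathbb X}\mathbb E_0[n^{p+1}X(x)]\,dx .
$$

Use this once, or twice after ordering the two points in time. For $\phi,w\ge0$ on $\mathbb X$, we get

$$
\mathbb E_0[n^pN(\phi)]\lesssim\|\phi\|_1,\qquad
\mathbb E_0\Big[n^p\sum_{x,y\in N,\ x\ne y}\phi(x)w(y)\Big]\lesssim\|\phi\|_1\|w\|_1 .
$$

Since $\omega(w)^2\le n\,\omega(w^2)$, the upper bounds for $\mathbb E_0$ follow. The same proof works under $\mathbb Q$. By (3.1), the bounds hold for $\Lambda_x$ at almost every $x$, for each fixed $w$. Continuity in probability and Fatou's lemma extend them to every $x$.

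The number of clusters meeting $(-4,-3]$ is Poisson with finite mean, so $\mathbb Q(n=1)>0$. On $\{n=1\}$, both $q$ and $q_x$ are bounded below. This gives the lower bounds.

(iii) By (3.1) and stationarity, the two sides have the same integral against any bounded test function of $x$. Both are continuous in $x$ by (i) and (ii), so they agree everywhere. ∎

### 6.2. Proof of Lemma 3.2

Let $G(x)=\Lambda_x\Phi$. By Lemma 3.1 and (3.2), $\|G\|_\infty\lesssim M$, and $|\Delta_t^2G(x)|\lesssim Mt^{\beta'+\gamma}\le Mt^s$ for $x\in E$ and $t\le1/2$.

We conclude by the classical argument of Marchaud. Iterate the identity $\Delta_t=\frac12\Delta_{2t}-\frac12\Delta_t^2$ until the step exceeds $1/2$. This gives

$$
|\Delta_tG(x)|\le4t\|G\|_\infty+\sum_{i\ge0:\ 2^it\le1/2}2^{-i-1}|\Delta^2_{2^it}G(x)|. \tag{6.2}
$$

The right side is $O(Mt^s)$ because $s<1$. ∎

### 6.3. Proof of Proposition 3.1

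We use two elementary facts. First, writing the variance on each bin as a double integral gives

$$
\|h-P_jh\|_2^2\le j\int_0^{1/j}\|h(\cdot+t)-h\|^2_{L_2([0,1-t])}\,dt. \tag{6.3}
$$

Thus $\|\delta_j\|_2\lesssim j^{-\beta}$ and $\|a-P_ja\|_2\lesssim j^{-\alpha}$.

Second, for $v\in V_j$, the map $t\mapsto\|\Delta_tv\|_2^2$ is affine between consecutive multiples of $1/j$. A concave upper bound for it therefore needs checking only at these multiples, where $\Delta_t$ commutes with averaging over bins. It follows that

$$
\|\Delta_t\bar f_j\|_2\le t^{\beta'}\sup_{0<t'\le1}t'^{-\beta'}\|\Delta_{t'}f^0\|_2,\qquad
[v]_\gamma\le[v]_{1/2}\lesssim\sqrt j\,\|v\|_2. \tag{6.4}
$$

(i) Fix $k$ and a bin $I\subset E$ of width $1/j$. Test the equation $H_j(g_j,\cdot)=\psi$ against the indicator of $I$ in component $k$. By (3.1),

$$
\int_Ia^k(x)\,dx=\int_IF\big(x;g_j^k(x),\bar f_j^k(x),(f^0)^k(x)\big)\,dx, \tag{6.5}
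$$

where

$$
F(x;y_1,y_2,y_3)=\Lambda_x\Big[\frac{(y_1+\lambda^k(g_j))(y_3+\lambda^k(f^0))}{(y_2+\bar\lambda^k)^2}\Big].
$$

Write $F=y_1F_1+F_0$, with $F_0$ and $F_1$ free of $y_1$. Lemma 7.1 gives $\|g_j\|_2\lesssim1$. By Lemma 3.1(i), $F_1\asymp1$ and $|F_0|\lesssim1$ for $y_2,y_3\in[0,\|f^0\|_\infty]$. Since $g_j^k$ is constant on $I$, (6.5) shows that $\|g_j\|_\infty\lesssim1$.

On the relevant bounded set, $F$ is Lipschitz in $y$ and, by Lemma 3.1(ii), $\beta'$-Hölder in $x$. Let $t$ be a multiple of $1/j$ with $I+t\subset E$. Subtracting (6.5) on $I$ from (6.5) on $I+t$, we find that on $I$,

$$
|\Delta_tg_j^k|\lesssim t^{\beta'}+j\int_I\big(|\Delta_ta^k|+|\Delta_t(f^0)^k|\big)\,dx .
$$

Square this and sum over the bins. The two boundary strips of width $t$ add $O(t)$, so $\|\Delta_tg_j\|_2^2\lesssim t^{2\gamma}$. This bound is concave in $t$, hence $[g_j]_\gamma\lesssim1$.

By Lemma 7.1 and the density of histograms, $g_j\to g$ in $\mathbb H$. So $[g]_\gamma<\infty$, and (6.3) bounds $\operatorname{dist}(g,V_j)$.

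(ii) The components $u_k$ vanish. Summing over the bins $I$ of width $1/m$, (3.1) gives

$$
b_j(u,v)=\sum_{k,I}\int_Iu^k(x)\,\Lambda_x\Phi_{k,I}\,dx,\qquad
\Phi_{k,I}=\frac{v^k|_I+\lambda^k(v)}{\bar f_j^k|_I+\bar\lambda^k}. \tag{6.6}
$$

The function $\Phi_{k,I}$ does not depend on $x\in I$, and $u^k$ has mean zero on $I$. Only the oscillation of $x\mapsto\Lambda_x\Phi_{k,I}$ on $I$ therefore matters.

By Lemma 3.1(i) and (ii), this oscillation is at most $Cm^{-\beta'}(|v^k|_I|+\|v\|_2)$. The Cauchy–Schwarz inequality then gives $|b_j(u,v)|\lesssim m^{-\beta'}\|u\|_2\|v\|_2$.

We also have $|\Phi_{k,I}|\lesssim\|v\|_\infty n$ and

$$
|\Phi_{k,I}\circ S_t-\Phi_{k,I}|\lesssim\omega(|\Delta_tv^k|)+n\|v\|_\infty\,\omega(|\Delta_t\bar f_j^k|).
$$

Since $s\le\beta'+\gamma$ and $s<1$, Lemma 3.2 bounds the oscillation by $C[v]_\gamma m^{-s}$. Hence $|b_j(u,v)|\lesssim m^{-s}\|u\|_2[v]_\gamma$. The remaining bounds on $b_j$ follow from (6.4) and part (i). Finally, $|\psi(u)|=|\langle a-P_ma,u\rangle_2|\lesssim m^{-\alpha}\|u\|_2$. ∎

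### 6.4. Proof of Proposition 3.2

Choose $j_1\ge8$ and $j_{i+1}\ge2^{j_i}$ in the given set, and let

$$
h(u)=2+\sum_{i\ge1}j_i^{-\beta}\cos(\pi j_iu/2).
$$

Then $1\le h\le3$, and $h\in C^\beta$ because the series is lacunary. Take $f^0=(1,\eta h)$ with $\eta\le1/6$ small.

All constants below are independent of $\eta$. This includes those of the earlier lemmas, since the process is stochastically dominated by the one with $\eta=1/6$. Write $\mathsf g$ and $\bar h$ for the function parts of $g_j$ and $\bar f_j$, viewed on $E$. Let $n_E$ be the number of points in $E$. By (6.4), $\|\Delta_tf^0\|_2+\|\Delta_t\bar h\|_2\lesssim\eta t^\beta$.

*Step 1: expansion of $g_j$.* We have $|\log q|+|\log q_x|\lesssim\eta n^2$. Therefore

$$
|(\Lambda_x-\mathbb E_{\mathbb Q})\Psi|\lesssim\eta\,(\Lambda_x+\mathbb E_{\mathbb Q})(n^2|\Psi|), \tag{6.7}
$$

and the same holds with $\mathbb E_0$ in place of $\Lambda_x$. Both $\lambda(f^0)$ and $\bar\lambda$ lie in $[1,1+3\eta n]$.

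Let $g_*=(-1,1)\in V_j$. Then $\lambda(g_*)=n_E-1$ and $\mathbb E_{\mathbb Q}[\lambda(g_*)\lambda(v)]=\psi(v)$. It follows that $|H_j(g_*-g_j,v)|\lesssim\eta\|v\|_2$ on $V_j$, and so $\|g_j-g_*\|_2\lesssim\eta$.

In (6.5) we now have $F_1=1+O(\eta)$ and $F_0=O(\eta)$, whence $\|g_j-g_*\|_\infty\lesssim\eta$. For $y=(1,0,0)+O(\eta)$ with $y_2,y_3\ge0$, (6.7) and $\mathbb E_{\mathbb Q}n_E=1$ give

$$
\nabla_yF=(1,-2,1)+O(\eta).
$$

By Lemma 3.2 with $\gamma=\beta$, $F$ is $2\beta$-Hölder in $x$.

Subtract (6.5) on two bins $I,I+t\subset E$. The left sides are equal, and the average of the true interaction function on a bin is $\bar h$. Hence, on $I$,

$$
(1+O(\eta))\,\Delta_t\mathsf g-2\Delta_t\bar h+\Delta_t\bar h=O(\eta^2t^\beta+t^{2\beta}).
$$

Add the boundary strips and interpolate as in Section 6.3. This gives

$$
\|\Delta_t(\mathsf g-\bar h)\|_2\lesssim\eta^2t^\beta+t^{1/2},\qquad0<t\le1. \tag{6.8}
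$$

*Step 2: the leading term of the bias.* Let $\Phi$ be one of the functions in (6.6), with $v=g_j$ and $m=j$, and let $G(x)=\Lambda_x\Phi$. Fix $x\in E$ and $t\le1/2$, and put $\chi=\Delta_t\bar h$.

The numerator of $\Phi$ is $n_E+O(\eta n)$, and its denominator lies in $[1,1+C\eta n]$. Hence $\Phi\circ S_t-\Phi=\Psi_0+\Psi_1$, where

$$
\Psi_0=(1-n_E)\,\omega(\chi),\qquad
|\Psi_1|\lesssim\omega(|\Delta_t(\mathsf g-\bar h)|)+\eta n^2\omega(|\chi|).
$$

By Lemma 3.1 and (6.8), $|(\Lambda_{x+t}-\Lambda_x)\Psi_1|\lesssim\eta^3t^{2\beta}+t^{\beta+1/2}$.

For $\Psi_0$, let $k_x(y)=\eta h(|x-y|)\mathbf 1\{|x-y|\le1\}$ and $\phi=k_{x+t}-k_x$. Linearizing the logarithms in (6.1) gives

$$
\log q_{x+t}-\log q_x=\omega(\phi)+O\big(\eta n\,\omega(w_{x,t})\big).
$$

By the mean value theorem and the bound $|\log q_x|\lesssim\eta n^2$,

$$
|q_{x+t}-q_x-\omega(\phi)|\lesssim\eta n^2(1+q_x+q_{x+t})\,\omega(w_{x,t}).
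$$

Lemma 3.1(i) and the Cauchy–Schwarz inequality then yield

$$
(\Lambda_{x+t}-\Lambda_x)\Psi_0=-\mathbb E_{\mathbb Q}[\omega(\phi)\,\omega(\chi)\,(n_E-1)]+O(\eta^3t^{2\beta}).
$$

Since $\int\phi=\int\chi=0$, the three factors are centred Poisson integrals. The expectation is their third cumulant, which equals $\int_E\phi\chi=\int_{\mathbb R}\phi\chi+O(t)$.

The function $G_0(x)=-\int k_x(y)\bar h(y)\,dy$ satisfies $\Delta_t^2G_0(x)=-\int_{\mathbb R}\phi\chi$. By (3.2), we conclude that

$$
|\Delta_t^2(G-G_0)(x)|\lesssim\eta^3t^{2\beta}+t^{\beta+1/2}.
$$

Both exponents are below one, so by (6.2) the same bound holds for $\Delta_t(G-G_0)$.

Insert this into (6.6) with $u=\delta_j$. Since $\psi(\delta_j)=0$ and $\|\delta_j\|_2\lesssim\eta j^{-\beta}$, we get

$$
B_j=-\eta^3\,\mathcal T(h-P_jh,\,h,\,P_jh)+O\big(\eta^4j^{-3\beta}+j^{-2\beta-1/2}\big), \tag{6.9}
$$

where $\mathcal T(u,v,w)=\int_0^1\!\int_0^1u(x)\,v(|x-y|)\,w(y)\,dx\,dy$.

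*Step 3: evaluation at $j=j_i$.* Let $\mathsf c(u)=\cos(\pi ju/2)$ and $\mathsf s(u)=\sin(\pi ju/2)$. Write $h=h_-+j^{-\beta}\mathsf c+h_+$, separating the lower and higher frequencies. Then $\|h_+\|_\infty\lesssim2^{-\beta j}$, which is negligible, and $h_-$ is bounded with Lipschitz constant $O(\log j)$.

The map $x\mapsto\int_0^1v(|x-y|)w(y)\,dy$ has Lipschitz constant $O(\log j)$ if $v=h_-$ and $w$ is bounded. The same is true if $v$ is bounded and $w=P_jh_-$, whose total variation is $O(\log j)$. The first argument of $\mathcal T$ is $O(j^{-\beta})$ and has mean zero on each bin, so these terms contribute $O(j^{-1-\beta}\log j)$.

In what remains, the part $h_--P_jh_-$ of the first argument contributes $O(j^{-1-2\beta}\log j)$. Since $\beta<1/2$,

$$
j^{3\beta}\,\mathcal T(h-P_jh,h,P_jh)=\mathcal T(\mathsf c-P_j\mathsf c,\mathsf c,P_j\mathsf c)+o(1).
$$

By the addition formula for the cosine, the main term equals

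$$
\|\mathsf c-P_j\mathsf c\|_2^2\,\|P_j\mathsf c\|_2^2+\langle\mathsf c-P_j\mathsf c,\mathsf s\rangle_2\,\langle P_j\mathsf c,P_j\mathsf s\rangle_2 .
$$

On successive bins, $P_j\mathsf c$ and $P_j\mathsf s$ repeat the values $\frac2\pi(1,-1,-1,1)$ and $\frac2\pi(1,1,-1,-1)$. Also $\|\mathsf c\|_2^2=1/2$. The main term therefore converges to

$$
c_*=\Big(\frac12-\frac4{\pi^2}\Big)\frac4{\pi^2}>0 .
$$

By (6.9), $\limsup_ij_i^{3\beta}B_{j_i}\le-c_*\eta^3+C\eta^4$. This is negative for small $\eta$. ∎

## 7. Technical lemmas

**Lemma 7.1.** *For approximations $\bar f_j$ as in Section 2.1 and all $u,v\in\mathbb H$, we have $H_j(v,v)\asymp\|v\|_2^2$ and $|b_j(u,v)|\lesssim\|u\|_2\|v\|_2$. Moreover,*

$$
\|g_j-g\|_2\lesssim\|g_j\|_\infty\|\delta_j\|_2+\operatorname{dist}(g,V_j).
$$

*Proof.* The upper bounds on $H_j$ and $b_j$ follow from Lemma 3.1(i). For the lower bound we argue as in [7, Lemma 2.1]. Keep only the configurations with no point in $(-4,3]$, and those with exactly one such point, lying in $E$. By (3.1) and Lemma 3.1(i),

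$$
H_j(v,v)\gtrsim\sum_k\Big(v_k^2+\int_E(v_k+v^k(x))^2dx\Big)\gtrsim\|v\|_2^2 .
$$

Next, $|\lambda^k(f^0)/(\bar\lambda^k)^2-1/\lambda^k(f^0)|\lesssim|\lambda^k(\delta_j)|$. So, for $v\in V_j$,

$$
|\langle g_j-g,v\rangle_L|=|\langle g_j,v\rangle_L-H_j(g_j,v)|\lesssim\|g_j\|_\infty\|\delta_j\|_2\|v\|_2 .
$$

Take for $v$ the difference between $g_j$ and the $\langle\cdot,\cdot\rangle_L$-projection of $g$ on $V_j$, and use the equivalence of norms. ∎

The next lemma combines the cluster representation, used for concentration inequalities in [9], with the resampling device of [20].

**Lemma 7.2.** *Let $\phi^0_t,\dots,\phi^K_t$ take values in a finite-dimensional Hilbert space. Suppose that each is a fixed function of the points of $N$ in $[t-1,t)$, seen from $t$, with norm at most $M(1+N([t-1,t)))^2$. Put*

$$
Y_T=\int_0^T\phi^0_t\,dt+\sum_{k=1}^K\int_0^T\phi^k_t\,dN^k_t,\qquad\mu=\max_k\|\phi^k_0\|_{L_2(\mathbb P_0)}.
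$$

*For $p\ge5$ and $T\ge2$, with constants independent of the Hilbert space,*

$$
\|Y_T-\mathbb E_0Y_T\|_{L_p}\le C_p\big(\sqrt T\,\mu^{1/8}M^{7/8}+T^{1/4}M\big)\le C_p'M\sqrt T .
$$

*Proof.* Tile the line by intervals of length $T/\lfloor T\rfloor$, starting from $0$. Let $X_i$ be the contribution of the $i$-th interval to $Y_T$. All $L_p$ norms of $X_i$ are $O(M)$, and $\mathbb E_0\|X_i\|\lesssim\mu$. The inequality $\mathbb E\|X\|^4\le(\mathbb E\|X\|\,\mathbb E\|X\|^7)^{1/2}$ gives $\|X_i\|_{L_4}\lesssim\mu^{1/8}M^{7/8}$.

Let $\xi_i$ be the family of clusters whose ancestor lies in the $i$-th interval. These families are independent. Define $X_i^{(m)}$ by replacing $(\xi_{i'})_{i'\le i-m}$ with an independent copy.

Children are born within one unit of time. Thus $X_i\ne X_i^{(m)}$ requires, in one of the two configurations, a point of generation at least $m-2$ in a given interval of length three. Points of generation $r$ have total rate $(\nu^0)^{\top}(\rho^0)^r\mathbf 1$, which decays geometrically. By the Cauchy–Schwarz inequality, for every $p\ge2$,

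$$
\|X_i-X_i^{(m)}\|_{L_p}\lesssim e^{-c_pm}\|X_1\|_{L_{2p}}. \tag{7.1}
$$

Since $X_i^{(m)}$ is independent of $X_{i-m}$, (7.1) with $p=2$ shows that the covariances decay geometrically. A centred sum of $m$ consecutive $X_i$ therefore has $L_2$ norm $O(\sqrt m\,\|X_1\|_{L_4})$.

Now take $m=\lceil C\log T\rceil$ with $C$ large. By (7.1) and Jensen's inequality, replacing $X_i$ by $\mathbb E_0[X_i\mid\xi_{i-m+1},\dots,\xi_i]$ changes it by $O(MT^{-2})$ in $L_p$. Group the new variables, centred, into sums $Z_r$ of $m$ consecutive terms. The even-numbered sums are independent, and so are the odd-numbered ones.

For independent centred variables in a Hilbert space, the Rosenthal inequality (see [14, Theorem 6.20]) states that

$$
\Big\|\sum_rZ_r\Big\|_{L_p}\le C_p\Big\{\Big(\sum_r\mathbb E\|Z_r\|^2\Big)^{1/2}+\Big(\sum_r\mathbb E\|Z_r\|^p\Big)^{1/p}\Big\}.
$$

For each of the two groups, the right side is $O(\sqrt T\|X_1\|_{L_4}+MT^{1/p}\log T)$. This proves the first bound. The second follows from $\mu\lesssim M$. ∎

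**Lemma 7.3.** *If $h$ is $\gamma$-Hölder and nonconstant on some interval, then $\|h-P_jh\|_2\gtrsim j^{-1-1/(2\gamma)}$.*

*Proof.* Choose a subinterval at whose endpoints $h$ takes different values. The grid cuts it into at most $j$ pieces, so $h$ changes by at least $c/j$ across one of them. This piece has length at least $cj^{-1/\gamma}$. At one of its endpoints, $h$ differs by at least $c/(2j)$ from the value of $P_jh$ on the piece. By Hölder continuity, $|h-P_jh|\ge c/(4j)$ on an interval of length at least $c'j^{-1/\gamma}$. ∎
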